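# Private Online Frank–Wolfe without Smoothness: Optimal Sample and Linear-Oracle Complexity in $\ell_p$-Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic convex optimization when samples arrive in a stream, a solution is released after each one, and the feasible set is accessed only through linear optimization. The online Frank–Wolfe algorithm of Han et al. (2022) requires smooth losses, and for $2<p<\infty$ its rate is suboptimal in high dimension. We give an algorithm that needs no smoothness and evaluates one subgradient per sample. After $t$ samples and $k\le t$ linear optimizations, its excess risk in $\ell_p$ is, up to logarithms, the private minimax rate plus $k^{-1/\max\{2,q\}}$, where $1/p+1/q=1$. The second term is unavoidable when $d\ge4k$, even without privacy. For $p\ge2$, the minimax rate is attained in expectation with one linear optimization and $O(d\log 2d)$ amortized further operations per sample. The method extends to every norm invariant under sign changes and, with pure privacy, to every norm.

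## 1 Introduction

Stochastic convex optimization (SCO) asks for an approximate minimizer of a convex population loss $F$ over a convex set $\mathcal C\subset\mathbb R^d$, given independent samples. Its differentially private version (DP-SCO) also limits what the answer reveals about any one sample.

We consider streaming data with continual release: each sample is read once, and the whole sequence of released solutions must be private. Frank–Wolfe methods suit this setting because they replace projections onto $\mathcal C$ by linear optimization. Write
$$\mathcal E_t=\frac1{\sqrt t}+\frac{\sqrt d}{\varepsilon t}.$$
The main theorem of Han et al. (2022, Theorem 3.2) treats $L$-Lipschitz, $\beta$-smooth losses on a set of $\ell_p$-diameter $D$. With one linear optimization per sample, it gives
$$F(\theta_t)-F(\theta^*)=\tilde O\big((LD+\beta D^2)\,d^{\max\{0,\,1/2-1/p\}}\,\mathcal E_t\big).\tag{1.1}$$

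This leaves two questions. The first is whether smoothness is needed. The nonsmooth methods in Table 1.1 revisit the data, use projections, and take superlinearly many subgradients. The second is the correct rate for $p>2$, where the lower bound of Voitovych et al. (2025) is polynomially smaller than (1.1). We answer both within the Frank–Wolfe model.

**Table 1.1.** Excess risk after $t$ samples, omitting logarithms and $L,D,\beta$. LO denotes linear optimization.

| Result | $p$ | Needs smoothness | Gradients | Access to $\mathcal C$ | Rate |
|---|---|---|---|---|---|
| Han et al. (2022) | $(1,2]$ | yes | $t$ | $t$ LOs | $\mathcal E_t$ |
| Asi et al. (2021) | $[1,2]$ | no | $t^{3/2}$ | projections | $\mathcal E_t$ |
| Kulkarni et al. (2021) | $2$ | no | $\min\{t^{5/4}d^{1/8},t^{3/2}d^{-1/8}\}$ | projections | $\mathcal E_t$ |
| **Theorem 3.2** | $[1,2]$ | no | $t$ | $k\le t$ LOs | $\mathcal E_t+k^{-1/q}$ |
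| Han et al. (2022) | $(2,\infty]$ | yes | $t$ | $t$ LOs | $d^{1/2-1/p}\mathcal E_t$ |
| Bassily et al. (2021) | $(2,\infty]$ | no | $t^2$ | projections | $d^{1/2-1/p}\mathcal E_t$ |
| **Theorem 3.2** | $(2,\infty]$ | no | $t$ | $k\le t$ LOs | $\min\{d^{1/2-1/p}\mathcal E_t,\mathcal E_t^{2/p}\}+k^{-1/2}$ |

### 1.1 Our Contributions

**Case of $2\le p\le\infty$.** We remove smoothness from (1.1) and reach the minimax rate. For example, when $p=4$, $\varepsilon=1$ and $d=t^{4/3}$, the bound (1.1) is trivial and ours is $\tilde O(t^{-1/6})$. Accuracy $\Delta$ takes the optimal number of samples and only $\tilde O(\Delta^{-2})$ linear optimizations. Theorem 3.4 gives an explicit implementation in nearly linear time.

**Case of $1\le p<2$.** Here smoothness does matter for Frank–Wolfe methods. Without it, the optimal rate for $d\ge4k$ is $\mathcal E_t+k^{-1/q}$. If convex programs over $\mathcal C$ are allowed, the second term disappears and one subgradient per sample still suffices (Theorem 3.3).

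**Case of general norms.** For every norm invariant under sign changes, our risk bound is governed by the non-private Rademacher complexity at sample size $\min\{t,\varepsilon^2t^2/d\}$. For every norm, we obtain pure privacy at the optimal additional cost $\tilde O(d/(\varepsilon t))$.

Only the population loss has to be convex. There are two qualifications. Like the non-private methods cited below, our projection-free algorithm evaluates subgradients outside $\mathcal C$; Theorem 3.3 does not. Also, apart from Theorem 3.4, we bound samples and oracle calls, not arithmetic: the algorithm draws exact samples from log-concave densities.

### 1.2 Other Related Work

**Nonsmooth projection-free optimization.** Thekumparampil et al. (2020) and Asgari and Neely (2022) attain the optimal non-private Euclidean rate. We borrow their idea of coupling an infeasible sequence to a feasible one. Calling the oracle on an accumulated linear objective appears in Lan (2013). Our oracle lower bound adapts the sparsity arguments of Jaggi (2013) and Mirrokni et al. (2017).

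**Private streaming optimization.** Tree aggregation is due to Dwork et al. (2010) and Chan et al. (2011). Zhang et al. (2022) combine it with the anytime online-to-batch conversion of Cutkosky (2019) for smooth losses. We use both ingredients but change the law of the noise. Our privacy calculation is related to those of Bassily et al. (2021) and Gopi et al. (2023). Our utility calculation adapts the work identity of Jarzynski (1997) and its feedback version (Sagawa and Ueda, 2010).

**Gradient complexity.** Carmon et al. (2023) obtain nearly linear gradient complexity for nonsmooth Euclidean DP-SCO in low dimension. Menart and Nikolov (2025) state lower bounds for optimizers that receive separately privatized minibatch messages. Our mechanism keeps exact gradient sums as hidden state, and we make no claim about their model.

**Geometry.** Splitting vectors by the size of their coordinates is used by Feldman et al. (2017). The quantity $R_n$ below arises in coordinatewise online learning (Cutkosky and Orabona, 2018). Lemma 3.2 is a standard construction in the style of Pisier (1975) and Rakhlin et al. (2012).

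## 2 Preliminaries

**Notations.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$ and unit balls $B,B_*$. It is *absolute* if changing the signs of coordinates does not change it. We write $\Phi^*$ for the convex conjugate of $\Phi$. All selections of subgradients and maximizers are fixed Borel maps. The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides powers of logarithms of $d,t,1/\delta$ and the inverse failure probability $1/\alpha$.

We use two measures of the geometry. The first is
$$M_k=\frac1k\sup\,\mathbb E\Big\|\sum_{j=1}^k\sigma_jv_j\Big\|,$$
where the $\sigma_j$ are independent random signs and $v_j\in B$ may depend on $\sigma_1,\dots,\sigma_{j-1}$. Let $M_k^*$ be the same quantity for the dual norm. The second, for absolute norms, is
$$R_n=\frac1n\max_{g^1,\dots,g^n\in B_*}\Big\|\Big(\sum_{j=1}^n|g^j|^2\Big)^{1/2}\Big\|_*,$$
with operations taken coordinatewise. By Khintchine's inequality, $R_n$ is at most $\sqrt2$ times the worst-case Rademacher complexity of $n$ linear losses.

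For each $c\in\{M,M^*,R\}$, we have $c_1=1$, and $nc_n$ is nondecreasing and subadditive. Hence
$$c_n\le2\max\{1,n'/n\}\,c_{n'}.\tag{2.1}$$
Taking equal vectors shows $R_n\ge n^{-1/2}$. For $\ell_p$, the Minkowski and Hölder inequalities and the usual martingale type bounds give
$$\begin{array}{lll}
p\le2:& R_n\le n^{-1/2},& M_k\lesssim\min\{k^{-1/q},d^{1/p-1/2}k^{-1/2}\},\\[2pt]
p\ge2:& R_n\le\min\{n^{-1/p},d^{1/2-1/p}n^{-1/2}\},& M_k\lesssim\sqrt{\min\{p,\log 2d\}/k}.
\end{array}\tag{2.2}$$

### 2.1 SCO with Streaming Data

The set $\mathcal C$ is compact and convex, has diameter at most $D$, and contains a known point $\theta_0$. Samples $x_1,x_2,\dots$ are i.i.d. After reading $x_t$, the algorithm releases $\theta_t\in\mathcal C$. Let $\theta^*$ minimize $F$ over $\mathcal C$.

**Assumption 2.1.** On $\Omega=\theta_0+DB$ there is a measurable oracle $g(\theta,x)$ with $\|g(\theta,x)\|_*\le L$. Its mean $\bar g(\theta)=\mathbb E\,g(\theta,x)$ satisfies
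$$F(\theta')\ge F(\theta)+\langle\bar g(\theta),\theta'-\theta\rangle\qquad(\theta,\theta'\in\Omega).$$

In particular, $F$ is $L$-Lipschitz. In algorithms and proofs we normalize $\theta_0=0$ and $L=D=1$.

### 2.2 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-DP if, for streams $\mathcal D,\mathcal D'$ differing in one sample, every event $E$ about the entire output sequence satisfies $\mathbb P_{\mathcal D}(E)\le e^\varepsilon\mathbb P_{\mathcal D'}(E)+\delta$. We assume $0<\varepsilon\le1$ and, except for pure privacy, $0<\delta\le1/e$.

We use two facts about Rényi divergence $D_a$ (Bun and Steinke, 2016). Uniform bounds on the divergences of successive conditional laws add. If $D_a\le a\varrho$ for all $a>1$ and all neighboring streams, then the algorithm is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

## 3 DP Online Frank–Wolfe Algorithms for Nonsmooth Losses

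### 3.1 The Gibbs Tree Mechanism

We first build a private learner for linear losses in an auxiliary space $\mathbb R^N$. It plays in a compact convex set $\mathcal W\ni0$ and receives vectors from a symmetric convex set $\mathcal Z$.

A *potential* is a finite, even, convex, coercive function $\Phi$ with $\Phi(0)=0$. We use the following conditions, required for all $S\in\mathbb R^N$ and $z\in\mathcal Z$. The first implies the second.
$$\lambda\mapsto\Phi(S+\lambda z)-\gamma\lambda^2/2\ \text{ is concave},\tag{3.1}$$
$$\Phi(S+z)+\Phi(S-z)\le2\Phi(S)+\gamma.\tag{3.2}$$

For a horizon $m=2^{H-1}$ and a parameter $\tau>0$, put $h=H+1$ and
$$K(S)=\max_{w\in\mathcal W}\{\langle S,w\rangle-\Phi^*(w)\},\qquad\psi(b)=\frac{2}{\tau h}\Phi(hb),\qquad\mathcal Q=\{\Phi\le\gamma\}.$$
Then $0\le K\le\Phi$ and $\partial K(S)\subset\mathcal W$. Let $\rho$ be the probability density proportional to $e^{-\psi}$. For $b=(b_0,\dots,b_{H-1})$, define
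$$\Gamma(P,b)=\exp\Big(-\frac1\tau K\big(P+\textstyle\sum_\ell b_\ell\big)\Big)\prod_\ell\rho(b_\ell).$$

**Algorithm 1 (Gibbs tree).**

1. Draw $P_0$ uniformly from $\mathcal Q/h$. Draw $b$ with density proportional to $\Gamma(P_0,\cdot)$.
2. For $t=1,\dots,m$:
   - Let $2^{\nu(t)}$ be the largest power of two dividing $t$. Jointly redraw $b_0,\dots,b_{\nu(t)}$ with density proportional to $\Gamma(P_{t-1},\cdot)$, holding the other levels fixed.
   - Put $S_t=P_{t-1}+\sum_\ell b_\ell$ and play $w_t\in\partial K(S_t)$.
   - Receive $z_t\in\mathcal Z$ and put $P_t=P_{t-1}-z_t$.

Without the factor $e^{-K/\tau}$, this would be ordinary tree aggregation. That factor makes the noise depend on the data, but log-concavity preserves privacy.

**Theorem 3.1 (Privacy Guarantee).** Suppose $z_t$ is a function of $x_t$, of $w_1,\dots,w_t$, and of an independent random seed. The plays together with the seed are

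(a) $(\varepsilon,\delta)$-DP if (3.1) holds and $\tau=64H^2\gamma\log(1/\delta)/\varepsilon^2$;

(b) $(\varepsilon,0)$-DP if $|\Phi(S+\lambda z)-\Phi(S)|\le|\lambda|$ for all $S,\lambda$ and $z\in\mathcal Z$, and $\tau=8H/\varepsilon$.

Later gradients are correlated with earlier noise, and previous analyses control this through smoothness. We control it through the memory of the process generating the gradients.

**Definition 3.1.** A *reversible environment* has a state in a Euclidean space. The initial state $\mathbf s_0$ is uniform on a set $E_0$ and independent of the learner, and
$$\mathbf s_t=T_t(\mathbf s_{t-1},w_t),\qquad z_t=G_t(\mathbf s_t)\in\mathcal Z.$$
Here $T_t,G_t$ are fixed Borel maps, and each $T_t(\cdot,w)$ is a bijection preserving Lebesgue measure. The environment has *expansion* $V$ if $\mathbf s_m$ always lies in a fixed set of volume at most $V\operatorname{vol}(E_0)$.

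**Proposition 3.1.** Assume (3.2). Against a reversible environment of expansion $V$, there is a random variable $X$ with $\mathbb Ee^X\le1$ such that, for all $u\in\mathcal W$,
$$\sum_{t=1}^m\langle z_t,w_t-u\rangle\le2\Phi^*(u)+2m\gamma+\tau(\log V+3NH+X).$$

No continuity of $G_t$ is required, which is why smoothness can be dropped.

### 3.2 $\ell_p$-setup and Absolute Norms

To improve the dimension dependence for $p>2$, we run the learner on several copies of each coordinate, clipped at different thresholds.

**Definition 3.2.** An *$(n,\xi)$-lift* consists of sets $\mathcal W,\mathcal Z\subset\mathbb R^N$ as above, a linear map $A:\mathbb R^N\to\mathbb R^d$, a Borel map $\phi:B_*\to\mathcal Z$, and a potential $\Phi_1$, such that:

1. $\Phi_1$ satisfies (3.1) with $\gamma=1$;
2. $|\langle g,Aw\rangle-\langle\phi(g),w\rangle|\le\xi$ for all $g\in B_*$ and $w\in\mathcal W$;
3. every $\theta\in B$ equals $Au$ for some $u\in\mathcal W$ with $\Phi_1^*(u)\le n\xi^2$.

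**Lemma 3.1.** For every absolute norm and every $n\ge1$, there is an $(n,\xi)$-lift with
$$A\mathcal W\subset B,\qquad N\lesssim d\log(2dn),\qquad\xi\lesssim R_n\sqrt{\log(2dn)}.$$

The constraint is enforced by a smoothed version of the norm.

**Lemma 3.2.** For every norm and every $k\ge1$, there is an even, convex, $1$-Lipschitz function $U_k$ with
$$\|z\|\le U_k(z)\le\|z\|+kM_k,\qquad U_k(z+v)+U_k(z-v)\le2U_k(z)+2M_k\quad(v\in B).$$

Fix a power of two $\omega$, the number of samples per linear optimization.

**Algorithm 2 (Private reversible Frank–Wolfe, one epoch).** The inputs are a power of two $m\ge\omega$, maps $A,\phi$, and an instance of Algorithm 1. Put $k=m/\omega$ and $\Psi(z)=2\omega U_k(z/(2\omega))$.

1. Draw $(a,a',Y)$ uniformly from $B\times B\times B_*$.
2. For $t=1,\dots,m$:
   - Obtain $w_t$. Set $a\leftarrow a+Aw_t$ and $\bar\theta_t=a/(t+1)$.
   - Compute $g_t=g(\bar\theta_t,x_t)$ and $y_t\in\partial\Psi(a-a')$. Set $Y\leftarrow Y+y_t$.
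   - Send $z_t=\phi((g_t+y_t)/2)$ to Algorithm 1.
   - If $t=j\omega$, compute $v_j\in\arg\max_{v\in\mathcal C}\langle Y,v\rangle$ and set $a'\leftarrow a'+\omega v_j$.
3. Return $\hat\theta=\frac1k\sum_{j=1}^kv_j$.

The oracle is called on the accumulated vector $Y$. As a result, each update translates one of $a,a',Y$ by an amount that does not depend on that variable. The Frank–Wolfe steps therefore preserve volume, however irregular the oracle is.

On a stream, we run fresh epochs of lengths $1,2,4,\dots$ and always release the output of the last completed epoch. Epochs shorter than $\omega$ return $\theta_0$. Define
$$\Lambda_t=\log\frac{4dt}\alpha,\qquad n_t=\Big\lceil\min\Big\{t,\frac{\varepsilon^2t^2}{d\Lambda_t^4\log(1/\delta)}\Big\}\Big\rceil.$$
An epoch of length $m$ uses the lift of Lemma 3.1 with $n=n_m$, and
$$\gamma=\frac{n\xi}m,\qquad\Phi(S)=\frac{\Phi_1(\gamma S)}\gamma,\qquad\tau=\frac{64H^2\gamma\log(1/\delta)}{\varepsilon^2}.\tag{3.3}$$

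**Theorem 3.2 (Convergence Guarantee for General Convexity).** Let the norm be absolute, let $\alpha\in(0,1)$, and let Assumption 2.1 hold. The algorithm is $(\varepsilon,\delta)$-DP over the whole stream. By time $t$ it has used at most $t$ subgradients and $t/\omega$ linear optimizations. With probability at least $1-\alpha$, simultaneously for all $t\ge1$,
$$F(\theta_t)-F(\theta^*)\lesssim LD\Big(\sqrt{\Lambda_t}\,R_{n_t}+M_{\lceil t/\omega\rceil}\Big).$$

The next variant solves convex programs over $\mathcal C$. Its hypotheses are weaker than those of Theorems 3.2 and 3.3 of Han et al.: it needs neither smoothness nor an interior minimizer.

**Theorem 3.3 (Feasible Queries and Strong Convexity).** Let the norm be absolute, and let Assumption 2.1 hold only with $\Omega=\mathcal C$. There is an $(\varepsilon,\delta)$-DP streaming algorithm, using one subgradient per sample, such that with probability at least $1-\alpha$, for all $t$,
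$$F(\theta_t)-F(\theta^*)\lesssim LD\sqrt{\Lambda_t}\,R_{n_t}.$$
If $F(\theta)-F(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$ on $\mathcal C$ for a known $\mu>0$, the right side can be replaced by $L^2\Lambda_tR_{n_t}^2/\mu$.

With access by linear optimization alone, the extra term in Theorem 3.2 is necessary.

**Proposition 3.2.** Let $1\le p\le\infty$ and $d\ge4k$. Consider an algorithm that knows $F$ and a point of $\mathcal C$, otherwise accesses $\mathcal C$ through at most $k$ linear optimizations, and always returns a feasible point. On some $\ell_p$ instance, its excess risk is almost surely at least $\frac14LD\,k^{-1/\max\{2,q\}}$.

#### Discussions about the $\ell_p$-setup for $1\le p\le2$

Put $k=\lceil t/\omega\rceil$. By (2.2), Theorem 3.2 gives
$$F(\theta_t)-F(\theta^*)=\tilde O\big(LD(\mathcal E_t+k^{-1/q})\big).$$
For fixed $p$ and sufficiently small inverse-polynomial $\delta$, every private algorithm has worst-case risk $\tilde\Omega(LD\min\{1,\mathcal E_t\})$. See Bassily et al. (2019) for $p=2$, Bassily et al. (2021) for $1<p<2$, and Asi et al. (2021) for $p=1$. Together with Proposition 3.2, this shows that our bound is optimal up to logarithms when $d\ge4k$.

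#### Discussions about the $\ell_p$-setup for $2\le p\le\infty$

Now Theorem 3.2 gives $\tilde O(LD(\mathcal E_{p,t}+k^{-1/2}))$, where
$$\mathcal E_{p,t}=\min\Big\{\frac1{t^{1/p}},\frac{d^{1/2-1/p}}{\sqrt t}\Big\}+\min\Big\{\Big(\frac d{\varepsilon^2t^2}\Big)^{1/p},\frac{d^{1-1/p}}{\varepsilon t}\Big\}.$$
The first minimum is the non-private minimax rate (Agarwal et al., 2012). Voitovych et al. (2025) prove that the second, capped at one, is a lower bound up to a universal constant for $2\le p<\infty$, $\varepsilon\le1$ and $\delta\le c/t$. The case $p=\infty$ follows from $p=2+\log d$. Thus $\mathcal E_{p,t}$ is optimal even among offline algorithms. It also absorbs $k^{-1/2}$ when $\omega=1$.

**Theorem 3.4 (Nearly Linear Time).** Let $2\le p\le\infty$, and let Assumption 2.1 hold with $\Omega=\mathbb R^d$. There is an $(\varepsilon,\delta)$-DP streaming algorithm with
$$\mathbb EF(\theta_t)-F(\theta^*)=\tilde O(LD\,\mathcal E_{p,t})\quad\text{for every }t.$$
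Per sample, it uses one subgradient, one linear optimization, and an amortized $O(d\log2d)$ scalar operations. These include evaluations of the Gaussian distribution function and standard one-dimensional random draws.

### 3.3 Pure Privacy in Arbitrary Norms

**Theorem 3.5.** For every norm, under Assumption 2.1, Algorithm 2 can be made $(\varepsilon,0)$-DP with the oracle counts of Theorem 3.2. With probability at least $1-\alpha$, for all $t$,
$$F(\theta_t)-F(\theta^*)\lesssim LD\Big(M_t^*+\sqrt{\frac{\Lambda_t}t}+\frac{d\Lambda_t^2}{\varepsilon t}+M_{\lceil t/\omega\rceil}\Big).$$
In every norm, every $(\varepsilon,0)$-DP algorithm has worst-case expected excess risk $\gtrsim LD\min\{1,d/(\varepsilon t)\}$.

### 3.4 From Excess Risk to Regret

The sequence $t\mathcal E_{p,t}$ is nondecreasing. For $p\ge2$ and $\omega=1$, summing Theorem 3.2 therefore gives, with probability at least $1-\alpha$ and for all $T$,
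$$\sum_{t\le T}\big(F(\theta_t)-F(\theta^*)\big)=\tilde O(LD\,T\mathcal E_{p,T}).$$
For $p=2$ this is $\tilde O(LD(\sqrt T+\sqrt d/\varepsilon))$, which Han et al. obtained for smooth losses.

## 4 Conclusions

For nonsmooth private streaming optimization in $\ell_p$, the errors due to limited samples and to limited linear optimizations add, and one algorithm is optimal for both when $d\ge4k$. We leave open the optimal oracle term when $k$ exceeds the dimension, a nearly linear-time implementation for $p<2$, and a projection-free method with these rates that queries only feasible points.

## Appendix A Proofs of Section 3

### A.1 Proof of Theorem 3.1

Fix $P_0$, the seed, and two streams differing at time $i$. Mark the second run with primes. Let $b^{(t)}$ be the noise after the redraw at time $t$. Up to and including time $i$, the noise has the same law in both runs. It determines $\Delta=z_i-z_i'\in2\mathcal Z$.

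For $t>i$, put $j(t)=\max_{i<r\le t}\nu(r)$. The transcript of the first run is $(b^{(t)})_{t\ge0}$. The transcript of the second is $(b'^{(t)})_{t\ge0}$, with $\Delta$ added to level $j(t)$ for each $t>i$. By induction, equal transcripts give $S_t'=S_t$ for all $t$, and $P_t'=P_t+\Delta$ for $t\ge i$. So the plays are the same function of the transcript in both runs.

Condition on equal transcripts before a time $t>i$. If $\nu(t)<j(t)$, the shifted level is not redrawn. It cancels the difference between $P$ and $P'$, and the two transition laws agree.

The remaining times satisfy $\nu(t)=j(t)$. There are at most $H$ of them, because between two integers with the same value of $\nu$ lies one with a larger value. At such a time, write $\nu=\nu(t)$ and $c=P_{t-1}+\sum_{\ell>\nu}b_\ell$. The two transition densities are $\pi_0$ and $\pi_1$, where
$$\pi_s=\frac{f(b)\,e^{-\psi(b_\nu-s\Delta)}}{I_s},\qquad f(b)=\exp\Big(-\frac1\tau K\big(c+\textstyle\sum_{\ell\le\nu}b_\ell\big)-\sum_{\ell<\nu}\psi(b_\ell)\Big),$$
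and $I_s$ is the normalizing constant.

(a) Put $\chi(s)=\psi(b_\nu-s\Delta)$ and $\kappa=4h\gamma/\tau$. By (3.1), $\chi(s)-\kappa s^2$ is concave. Comparing its values at $-\lambda,0,1$ gives, for $\lambda>0$,
$$-(1+\lambda)\chi(0)+\lambda\chi(1)\le-\chi(-\lambda)+\kappa\lambda(1+\lambda).$$
Hence
$$\int\pi_0^{1+\lambda}\pi_1^{-\lambda}\le e^{\kappa\lambda(1+\lambda)}\,\frac{I_1^\lambda I_{-\lambda}}{I_0^{1+\lambda}}.$$
The integrand defining $I_s$ is jointly log-concave in $(b,s)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). The last fraction is therefore at most one, so $D_{1+\lambda}(\pi_0\|\pi_1)\le\kappa(1+\lambda)$. Composition gives $\varrho=H\kappa\le\varepsilon^2/(8\log(1/\delta))$, which implies $(\varepsilon,\delta)$-DP.

(b) Here $|\psi(b-\Delta)-\psi(b)|\le4/\tau$, so $|\log(\pi_0/\pi_1)|\le8/\tau$. Summing over at most $H$ times gives $\varepsilon$. ∎

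### A.2 Proof of Proposition 3.1

**Step 1: the loss of the learner.** By conjugacy,
$$K(S)=\inf_y\Big\{\Phi(S-y)+\max_{w\in\mathcal W}\langle y,w\rangle\Big\}.$$
Using the same $y$ at $S+z$ and $S-z$ shows that $K$ inherits (3.2). Therefore
$$\langle z_t,w_t\rangle\le K(S_t+z_t)-K(S_t)\le K(S_t)-K(S_t-z_t)+\gamma.$$
With $W_t=\sum_{r\le t}[K(S_r)-K(S_r-z_r)]$, we get
$$\sum_t\langle z_t,w_t\rangle\le W_m+m\gamma.\tag{A.1}$$

**Step 2: a change of measure.** Let $Z(P)=\int\Gamma(P,b)\,db$ and $c_0=1/(\operatorname{vol}(E_0)\operatorname{vol}(\mathcal Q/h))$. Define measures
$$\lambda_t(E)=\mathbb E\big[Z(P_0)\,e^{W_t/\tau}\,\mathbf 1_E(\mathbf s_t,P_t,b^{(t)})\big].$$
We claim that $\lambda_t\le c_0\,\Gamma(P,b)\,d\mathbf s\,dP\,db$ for every $t$.

This holds at $t=0$ by the initialization. A redraw is a Markov kernel that leaves the measure on the right invariant, so it preserves the inequality. The rest of round $t$ is the composition
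$$(\mathbf s,P,b)\mapsto(\mathbf s^+,P,b)\mapsto(\mathbf s^+,P-G_t(\mathbf s^+),b),\qquad\mathbf s^+=T_t(\mathbf s,w_t).$$
Since $w_t$ depends only on $(P,b)$, both maps preserve Lebesgue measure by Fubini's theorem. Meanwhile the weight is multiplied by
$$e^{(W_t-W_{t-1})/\tau}=\Gamma(P_t,b^{(t)})/\Gamma(P_{t-1},b^{(t)}).$$
This replaces $\Gamma$ at the old point by $\Gamma$ at the new point, which proves the claim.

Condition (3.2) at $S=0$ gives $\mathcal Z\subset\mathcal Q$, so $P_m\in(m+1)\mathcal Q$. Integrating $1/Z(P)$ against $\lambda_m$ now yields
$$\mathbb E\big[e^{W_m/\tau}Z(P_0)/Z(P_m)\big]\le V\,(h(m+1))^N\le V\,4^{NH}.$$
Thus, for a variable $X$ with $\mathbb Ee^X\le1$,
$$W_m=\tau\log Z(P_m)-\tau\log Z(P_0)+\tau(\log V+2NH\log2+X).\tag{A.2}$$

**Step 3: the endpoints.** Convexity gives $\psi(b)/2\ge\psi(b/2)$, so
$$\mathbb E_\rho e^{\psi/2}=\frac{\int e^{-\psi/2}}{\int e^{-\psi}}\le2^N.$$
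Also, $K(P_0+\sum_\ell b_\ell)\le\Phi(hP_0)/h+\frac\tau2\sum_\ell\psi(b_\ell)$, by $K\le\Phi$ and convexity. Two applications of Jensen's inequality give
$$-\tau\log Z(P_0)\le\gamma/h+\tau NH\log2.$$

For the other endpoint, use $K(S)\ge\langle S,u\rangle-\Phi^*(u)$ and the Fenchel–Young inequalities
$$-\langle b_\ell,u\rangle\le\frac{\Phi^*(u)}h+\frac\tau2\psi(b_\ell),\qquad-\langle P_0,u\rangle\le\frac{\Phi^*(u)+\gamma}h.$$
Since $P_m=P_0-\sum_tz_t$, they give
$$\tau\log Z(P_m)\le\sum_t\langle z_t,u\rangle+2\Phi^*(u)+\gamma/h+\tau NH\log2.$$
Substitute both bounds into (A.2) and (A.1), and use $2/h\le1\le m$ and $4\log2\le3$. ∎

### A.3 Proof of Lemma 3.1

Rescale the coordinates so that the basis vectors have norm one. This does not change $R_n$, and all coordinates of vectors in $B$ or $B_*$ now lie in $[-1,1]$.

**Step 1: thresholds.** Fix $\theta\in B$. For $c\in[0,\sqrt n]^d$ and $g\in B_*$, put
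$$J(c,g)=\sum_i|\theta_i|\Big(\frac{c_i}n+\frac{g_i^2}{|g_i|+c_i}\Big),$$
with $0/0=0$. This function is continuous, and convex in $c$.

Given a distribution on $B_*$, draw $g^1,\dots,g^n$ independently from it and choose $c_i=\mathbb E(\sum_j(g_i^j)^2)^{1/2}$. Then $\sum_i|\theta_i|c_i\le nR_n$. By symmetry and Jensen's inequality,
$$c_i=n\,\mathbb E\frac{(g_i^1)^2}{(\sum_j(g_i^j)^2)^{1/2}}\ge n\,\mathbb E\frac{(g_i^1)^2}{|g_i^1|+(\sum_{j\ge2}(g_i^j)^2)^{1/2}}\ge n\,\mathbb E\frac{(g_i^1)^2}{|g_i^1|+c_i}.$$
Hence $\mathbb EJ(c,g^1)\le2R_n$. The minimax theorem gives a single $c$ with $J(c,g)\le2R_n$ for all $g\in B_*$.

Round each $c_i$ up to the grid $\mathcal T=\{2^j/d:0\le j\le\lceil\log_2(d\sqrt n)\rceil\}$. The rounded value $c_i'$ is at most $2c_i+1/d$. Since $nR_n\ge1$,
$$\sum_i|\theta_i|c_i'\le5nR_n,\qquad\sum_i\frac{|\theta_i|g_i^2}{|g_i|+c_i'}\le2R_n\quad(g\in B_*).\tag{A.3}$$

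**Step 2: the maps.** Index $\mathbb R^N$ by $(i,c)\in[d]\times\mathcal T$, and define
$$(Au)_i=\sum_c\frac{u_{i,c}}c,\qquad\phi_{i,c}(g)=\frac{g_i}{|g_i|+c},\qquad\zeta_{i,c}(g)=\frac{g_i^2}{c(|g_i|+c)}.$$
Then $|g_i/c-\phi_{i,c}|=\zeta_{i,c}$ and $\phi_{i,c}^2\le\min\{1,\zeta_{i,c}\}$. Let
$$\mathcal U=\Big\{u:\|u\|_1\le5nR_n,\ \ \sum_{i,c}|u_{i,c}|\zeta_{i,c}(g)\le2R_n\ \text{ for all }g\in B_*\Big\},$$
and let $\mathcal W=\mathcal U\cap A^{-1}B$. The error in item 2 of Definition 3.2 is at most $2R_n$. By (A.3), the vector $u_{i,c}=c\,\theta_i\mathbf 1\{c=c_i'\}$ lies in $\mathcal W$ and satisfies $Au=\theta$.

**Step 3: the potential.** Put $\eta=R_n/N$ and
$$\mathcal Z=\Big\{z:\sum_{i,c}(|u_{i,c}|+\eta)z_{i,c}^2\le3R_n\ \text{ for all }u\in\mathcal U\Big\}.$$
This symmetric convex set contains $\phi(B_*)$. Define
$$f(u)=3R_n\sum_{i,c}\int_0^{|u_{i,c}|}\log(1+s/\eta)\,ds$$
on $\mathcal U$, and $f=\infty$ elsewhere. On $\mathcal U$ we have $0\le f\le15nR_n^2\log(1+5nN)$. Since $\mathcal U$ is a compact symmetric convex neighborhood of zero, $\Phi_1=f^*$ is a potential and $\Phi_1^*=f$.

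The Hessian of $f$ is diagonal with entries $3R_n/(|u_{i,c}|+\eta)$. By Cauchy–Schwarz, $f-\frac12\langle z,\cdot\rangle^2$ is convex for each $z\in\mathcal Z$. Consequently
$$\Phi_1(S+\lambda z)-\frac{\lambda^2}2=\sup_u\Big\{\langle S,u\rangle-\Big[f(u)-\frac{\langle z,u\rangle^2}2\Big]-\frac{(\langle z,u\rangle-\lambda)^2}2\Big\}$$
is a partial supremum of a jointly concave function, so it is concave in $\lambda$. All three items hold with $\xi=4R_n\sqrt{\log(1+5nN)}$. ∎

### A.4 Proof of Lemma 3.2

Define
$$U_k(z)=\sup\,\mathbb E\Big[\Big\|z+\sum_{j\le T}\sigma_jv_j\Big\|-M_kT\Big],$$
over bounded stopping times $T\ge0$ and predictable $v_j\in B$. Taking $T=0$ gives $U_k(z)\ge\|z\|$.

Split the sum into blocks of length $k$. Given the past, each block that is started has expected norm at most $kM_k$. The expected number of such blocks is at most $1+\mathbb ET/k$. Hence $U_k(z)\le\|z\|+kM_k$.

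Evenness, convexity and the Lipschitz bound follow from the definition. Finally, take $v_1=v$ and continue with nearly optimal strategies from $z+v$ and $z-v$. This gives $U_k(z)\ge\frac12[U_k(z+v)+U_k(z-v)]-M_k$. ∎

### A.5 Proof of Theorem 3.2

Subscripts on $a,a',Y$ denote their values at the end of a round.

**Privacy.** The potential in (3.3) satisfies (3.1), and $\|y_t\|_*\le1$. The queries and the output of an epoch depend only on its plays and on $(a_0,a_0',Y_0)$. Theorem 3.1(a) therefore applies. Each sample belongs to one epoch, so the whole stream is private.

**Reduction to linear losses.** Write $\bar g_t=\bar g(\bar\theta_t)$ and $\bar\theta_0=a_0$. Since $(t+1)\bar\theta_t=t\bar\theta_{t-1}+Aw_t$, convexity gives
$$t\big(F(\bar\theta_t)-F(\bar\theta_{t-1})\big)+F(\bar\theta_t)-F(\theta^*)\le\langle\bar g_t,Aw_t-\theta^*\rangle.$$
Summing,
$$(m+1)\big(F(\bar\theta_m)-F(\theta^*)\big)\le2+\sum_t\langle\bar g_t,Aw_t-\theta^*\rangle.\tag{A.4}$$

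By Lemma 3.2, for $y\in\partial\Psi(z)$ and $\|v\|\le2\omega$,
$$\|z\|\le\Psi(z)\le\|z\|+2mM_k,\qquad\Psi(z+v)\le\Psi(z)+\langle y,v\rangle+4\omega M_k.\tag{A.5}$$
Put $r_t=a_t-a_{t-1}'$, so that $y_t\in\partial\Psi(r_t)$. The update of $a$ satisfies
$$\Psi(r_t)-\Psi(a_{t-1}-a_{t-1}')\le\langle y_t,Aw_t\rangle.$$
For $(j-1)\omega<t\le j\omega$, we have $\|r_{j\omega}-r_t\|\le\omega$. Thus (A.5) and convexity give
$$\begin{aligned}\Psi(r_{j\omega}-\omega v_j)&\le\Psi(r_t)+\langle y_t,r_{j\omega}-r_t-\omega v_j\rangle+4\omega M_k\\&\le\Psi(r_{j\omega})-\omega\langle y_t,v_j\rangle+4\omega M_k.\end{aligned}$$
Averaging over these $t$ shows that the $j$-th update of $a'$ changes $\Psi(a-a')$ by at most $-\langle Y_{j\omega}-Y_{(j-1)\omega},v_j\rangle+4\omega M_k$. By the choice of $v_j$,
$$\sum_j\langle Y_{j\omega}-Y_{(j-1)\omega},v_j\rangle\ge\max_{v\in\mathcal C}\langle Y_m,v\rangle-\max_{v\in\mathcal C}\langle Y_0,v\rangle\ge\sum_t\langle y_t,\theta^*\rangle-2.$$
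Adding all the changes of $\Psi$ gives
$$\|a_m-a_m'\|\le4+6mM_k+\sum_t\langle y_t,Aw_t-\theta^*\rangle.$$
Since $a_m'=a_0'+m\hat\theta$, we have $(m+1)\|\bar\theta_m-\hat\theta\|\le\|a_m-a_m'\|+2$. Combining this with (A.4) and the Lipschitz property,
$$(m+1)\big(F(\hat\theta)-F(\theta^*)\big)\le8+6mM_k+\sum_t\langle\bar g_t+y_t,Aw_t-\theta^*\rangle.\tag{A.6}$$

**The environment is reversible.** Condition on the data, extend $g$ by zero outside $\Omega$, and take $\mathbf s_t=(a_t,a_t',Y_t)$. For fixed $w_t$, a round successively translates $a$ by a constant, $Y$ by a function of $(a,a')$, and possibly $a'$ by a function of $Y$. Each of these maps is a measure-preserving bijection.

The value $a_{t-1}'$ can be recovered from $(a_t',Y_t)$. Hence $y_t$, $g_t$ and $z_t$ are functions of $\mathbf s_t$. Finally, $\mathbf s_m\in(m+1)(B\times B\times B_*)$, so we may take $V=(m+1)^{3d}$.

**The rate.** If $n=n_m=1$, the bound (A.8) below is trivial. Otherwise $n\le m$ and $n\le2\varepsilon^2m^2/(d\Lambda_m^4\log(1/\delta))$. Let $u$ lift $\theta^*$, so that $\Phi^*(u)=\Phi_1^*(u)/\gamma\le m\xi$. Definition 3.2 and Proposition 3.1 give
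$$\sum_t\langle g_t+y_t,Aw_t-\theta^*\rangle\le4m\xi+2\sum_t\langle z_t,w_t-u\rangle\le12m\xi+2\tau(\log V+3NH+X).\tag{A.7}$$
We have $\log V+3NH\lesssim d\Lambda_m^2$ and $\tau d\Lambda_m^2\lesssim m\xi$.

By Markov's inequality, $X\le\Lambda_m$ except with probability $\alpha/(4m)$. The terms $\langle\bar g_t-g_t,Aw_t-\theta^*\rangle$ are martingale differences bounded by $4$. By Azuma's inequality, their sum is $O(\sqrt{m\Lambda_m})$ except with probability $\alpha/(4m)$. Since $R_n\ge m^{-1/2}$, (A.6) gives, with probability at least $1-\alpha/(2m)$,
$$F(\hat\theta)-F(\theta^*)\lesssim\sqrt{\Lambda_m}\,R_{n_m}+M_{m/\omega}.\tag{A.8}$$

These failure probabilities sum to at most $\alpha$ over the epochs. At time $t$, the last completed epoch has $t/4<m\le t$. If $m\ge\omega$, then $n_t\le16n_m$ and $\lceil t/\omega\rceil\le4m/\omega$, so (2.1) finishes the proof. If $m<\omega$, then $\lceil t/\omega\rceil\le2$ and the claim is trivial. ∎

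### A.6 Proof of Theorem 3.3

Replace $\mathcal W$ by $\mathcal W\cap A^{-1}\mathcal C$, which still contains the lift of $\theta^*$. Set $y_t=0$ and discard $a'$ and $Y$. Draw $a_0$ uniformly from $\mathcal C$ within its span, and return $\bar\theta_m$.

All queries lie in $\mathcal C$, and the state $a$ has expansion at most $(m+1)^d$. Privacy is unchanged. By (A.4), (A.7) and the same tail bounds, an epoch on a set of diameter $D'$ has error at most $LD'\varrho_m$ with probability at least $1-\alpha/(2m)$. Here $\varrho_m=C\sqrt{\Lambda_m}R_{n_m}$ for a universal $C\ge1$. This proves the first claim.

For the second, put $r_m=32L\varrho_m/\mu$. By (2.1), $r_{m/2}\le8r_m$. Run each epoch of length $m\ge2$ on the points of $\mathcal C$ within distance $r_{m/2}$ of the previous output. This choice depends only on earlier private outputs.

We show by induction that the error is at most $\mu r_m^2/2$. For $m=1$, quadratic growth and the Lipschitz property bound every error by $2L^2/\mu$. For $m\ge2$, the induction hypothesis places $\theta^*$ in the restricted set. The new error is then at most $2Lr_{m/2}\varrho_m\le\mu r_m^2/2$. A union bound and (2.1) conclude the proof. ∎

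### A.7 Proof of Proposition 3.2

For $p\le2$, let $v_1,\dots,v_{2k}$ be distinct basis vectors. For $p>2$, take a power of two $d'\in[2k,4k)$, and let the $v_j$ be distinct columns of a $d'\times d'$ Hadamard matrix, divided by $d'^{1/p}$. In both cases,
$$\|v_j\|_p=1,\qquad\Big\|\sum_jc_jv_j\Big\|_p\ge\|c\|_{\min\{p,2\}}.$$
Let $\mathcal C=\operatorname{conv}\{0,v_1,\dots,v_{2k}\}$, with known point $0$. Put $\theta^*=\frac1{2k}\sum_jv_j$ and $F(\theta)=\|\theta-\theta^*\|_p$, so that $L=1$ and $D=2$ are valid. The oracle returns vertices and breaks ties by a fixed order.

A run on $\mathcal C$ is also a run on the convex hull of $0$ and the vertices that were returned. Its output must therefore lie in that hull. At least $k$ of its coefficients vanish, so its error is at least $k^{1/\min\{p,2\}}/(2k)=\frac12k^{-1/\max\{2,q\}}$. ∎

### A.8 Proof of Theorem 3.4

We may assume $p\le2+\log d$, since all larger exponents give norms within a factor $e$ of that one. Take $\omega=1$ and $\alpha=1/2$. We replace $\Psi$ and the lift by explicit choices.

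**The penalty.** Let $\Psi(z)=(\|z\|_p^2+pm)^{1/2}$, which is convex and $1$-Lipschitz. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth and the square root is concave. Hence (A.5) holds with $\sqrt{p/m}$ in place of $M_k$.

**The lift.** Let $\mathcal Z$ be the Euclidean ball of radius $G$ and let $\Phi_1(S)=\|S\|_2^2/(2G^2)$. Then (3.1) holds with $\gamma=1$, and $\Phi_1^*(u)=G^2\|u\|_2^2/2$.

If $n\ge d$, take $A$ and $\phi$ to be the identity, $\mathcal W=[-1,1]^d$ and $G=1$. This is a lift with $\xi=d^{1/2-1/p}n^{-1/2}$.

If $n<d$, put $\eta=2n^{-1/p}$ and $J=\lceil\log_2d\rceil$. For $c\in\{1,\frac12,\dots,2^{-J}\}$, define
$$\mathcal W=\{u:|u_{i,c}|\le c^{p/2}\},\qquad(Au)_i=\sum_cc^{1-p/2}u_{i,c},\qquad\phi_{i,c}(g)=c^{1-p/2}g_i\,\mathbf 1\{c>\eta|g_i|^{q-1}\}.$$
The error in item 2 of Definition 3.2 is at most
$$\sum_i|g_i|\sum_{c\le\eta|g_i|^{q-1}}c\le2\eta.$$
Since $2+(q-1)(2-p)=q$, we have $\phi_{i,c}^2\le\eta^{2-p}|g_i|^q$. We may thus take $G^2=(J+1)\eta^{2-p}$.

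For $\theta\in B$, let $c_i$ be the smallest level that is at least $|\theta_i|$. Put $u_{i,c_i}=\theta_ic_i^{p/2-1}$ and set the other entries to zero. Then $u\in\mathcal W$, $Au=\theta$, and $u_{i,c_i}^2\le2^{p-2}|\theta_i|^p+1/d$. Hence $\|u\|_2^2\le2^{p-1}$ and $\Phi_1^*(u)\le(J+1)n^{1-2/p}$. This is a lift with $\xi=4\sqrt{J+1}\,n^{-1/p}$.

**Utility.** In both cases $A\mathcal W\subset[-2,2]^d\subset2dB$. Section A.5 used $A\mathcal W\subset B$ in four places:

- Queries had to lie in $\Omega$, which is now $\mathbb R^d$.
- The bound on $\|r_{j\omega}-r_t\|$ is now trivial, because $\omega=1$.
- The expansion grows by at most $(2d)^d$, which preserves $\log V\lesssim d\Lambda_m$.
- Azuma's inequality is not needed, because the martingale has mean zero.

Take expectations in (A.6) and (A.7), using $\mathbb EX\le0$. The expected error is $O(\xi+\sqrt{p/m})=\tilde O(\mathcal E_{p,m})$. Privacy and the passage from epochs to all times are as before.

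**Cost.** The density $\rho$ is an isotropic Gaussian, and $K$ is a sum of one-dimensional Huber functions. Each redraw therefore factors over the $N=O(d\log2d)$ coordinates. In one coordinate, the sum of the redrawn levels is a mixture of three truncated Gaussians. Given that sum, the levels are obtained by recentering independent Gaussians. A round costs $O(N(\nu(t)+1))$ operations, and $\nu(t)$ has bounded average. The initial uniform draws from $\ell_p$, $\ell_q$ and Euclidean balls take $O(N)$ scalar draws per epoch. ∎

### A.9 Proof of Theorem 3.5

**Upper bound.** Take $N=d$, $\mathcal W=B$, $\mathcal Z=B_*$, and let $A,\phi$ be the identity. Let $U$ be given by Lemma 3.2 for the dual norm and horizon $m$. Put $\Phi=U-U(0)$, $\gamma=2M_m^*$ and $\tau=8H/\varepsilon$.

Then $\Phi$ is a $1$-Lipschitz potential satisfying (3.2), so Theorem 3.1(b) gives privacy. Also $\Phi^*(\theta^*)\le U(0)\le mM_m^*$. Proposition 3.1 bounds the regret by
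$$6mM_m^*+\frac{8H}\varepsilon\big(3d\log(m+1)+3dH+X\big).$$
Substitute this into (A.6) and finish as in Section A.5.

**Lower bound.** We use the packing argument of Hardt and Talwar (2010). By comparing volumes, $\mathcal C=B$ contains $8^d$ points at mutual distances greater than $1/8$. Put $\lambda=\min\{1,d/(8\varepsilon t)\}$. For each such point $z$, let a sample have loss $\|\theta-z\|$ with probability $\lambda$, and zero loss otherwise.

Suppose the expected excess risk is at most $\lambda/32$ for every $z$. With probability at least $1/4$, the output is then within $1/16$ of $z$ and at most $4\lambda t$ samples have nonzero loss. By group privacy, the output on the all-zero stream lies in that ball with probability at least $e^{-d/2}/4$. The balls are disjoint and $8^de^{-d/2}/4>1$, a contradiction. ∎
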